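\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ls}{\mathcal{L}}

\begin{document}
\title{Identification and Minimax Rates for Loadings and Factors\\ in Approximate Quantile Factor Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In approximate mean factor models, the loadings can be estimated as if the factors were known when $\sqrt T/N\to0$. I find the quantile counterpart of this condition. The model has a known number of strong, bounded factors, and heterogeneous error distribution functions with H\"older smoothness $s\ge1$ and densities bounded below near the quantile. The errors satisfy the concentration condition of Liu (2026) with a constant of order $D$, where $2\le D\le\min\{N,T\}$. The minimax rate for the loadings is then
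\[
\sqrt{D/T}+(D/N)^{s/(s+1)},
\]
and the rate for the factors exchanges $N$ and $T$. The second term is a failure of identification. Smoothed quantile factor analysis (QFA) attains both rates. For fixed $D$ and $s>1$, an estimator of the loadings that is uniformly asymptotically linear, on average across units, exists if and only if $T=o(N^{2s/(s+1)})$. Unsmoothed QFA lacks this property, even with one factor, once $T\ge N$ and $D$ exceeds a constant. A stronger, Bernstein-type condition raises the exponent, in mean absolute error, only to $\min\{s/2,\,2s/(2s+1)\}$.
\end{abstract}

\section{Introduction}

In a factor model for $N$ series and $T$ periods, each loading is estimated from $T$ observations and each factor from $N$. Errors in one set of estimates pass into the other. In the approximate mean factor model of Chamberlain and Rothschild (1983) this effect is small. Bai (2003) shows that principal components estimate the loadings as if the factors were observed when $\sqrt T/N\to0$, and the factors as if the loadings were observed when $\sqrt N/T\to0$. These conditions justify factor methods in panels that are far from square.

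The quantile factor model of Chen, Dolado and Gonzalo (2021, henceforth CDG) assumes independent errors. Liu (2026) defines its approximate version by a concentration inequality with a dependence constant $C_D$, and shows that the minimax rate for the common component is $\sqrt{C_D/\min\{N,T\}}$. That rate reflects only the worse estimated of the two sets of parameters, and Liu notes that the argument yields no separate minimax bounds for loadings and factors. Liu's distribution theory does not rest on concentration alone. It also assumes mixing over time, a finite range of cross-sectional dependence, densities with at least ten derivatives, and $N\propto T$.

How well, then, does an approximate quantile factor model determine its loadings? Weak dependence leaves the factor in each period ambiguous by an amount of order $N^{-1/2}$. It also allows the error densities to fluctuate together near the quantile. If the ambiguity in the factor is correlated with these fluctuations, the quantile of every series moves. The movement does not average out over time, and it can be much larger than $1/N$.

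\emph{Contribution.} I determine the exact order of this effect. Throughout, the factors are strong and bounded and their number is known. The error distribution functions may differ across cells, have smoothness $s\ge1$, and have densities bounded below near the quantile. Dependence is measured by a constant $D$, with $2\le D\le\min\{N,T\}$, and an index $p\in[2,\infty]$. The case $p=\infty$ is Liu's condition. The case $p=2$ is a Bernstein-type condition, which holds for independent errors and for Gaussian copulas with bounded eigenvalues. The results are governed by the exponent
\begin{equation}\label{gamma}
\gamma=\gamma(s,p)=\min\Big\{\frac s2,\ \frac{s}{s+1-1/p}\Big\}\in[1/2,1).
\end{equation}

First, two models whose loadings differ by order $(D/N)^\gamma$ can generate exactly the same distribution of the data for every $T$ (Theorem 1). For $p=2$, $s\ge3/2$ and a suitable fixed $D$, one of them can have independent normal errors. Second, smoothed QFA has a linear expansion under concentration alone, with a remainder of the matching order (Theorem 2). The minimax rate for the loadings is therefore $\sqrt{D/T}+(D/N)^\gamma$, in mean absolute error for every $p$ and also in root mean squared error under Liu's condition (Theorem 3).

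Third, for fixed $D$ and $s>1$, the condition $\sqrt T/N^\gamma\to0$ is necessary and sufficient for uniformly asymptotically linear estimation, on average across units (Theorem 4). Given a central limit theorem for the scores, it yields normal limits for all but a vanishing fraction of the loadings. Fourth, smoothing has a statistical role under dependence. If $p=\infty$, $T\ge N$ and $D$ exceeds a constant, unsmoothed QFA can have a systematic error of order $\sqrt{D/N}$ in a one-factor model whose errors share one analytic density (Theorem 5).

The smoothed estimator is that of CDG, in the tradition of Horowitz (1998) and Galvao and Kato (2016). The lower bounds use a hidden common sign, as does Proposition 2(a) of Liu (2026). There the sign is strong enough to violate weak dependence, whereas here it is weak enough to satisfy it. For quantile regression with fixed effects, Kato, Galvao and Montes-Rojas (2012), Galvao, Gu and Volgushev (2020), Arellano, Higgins and Weidner (2026), and Chiang and Wu (2026) give sufficient growth conditions for particular estimators. The conditions of Chiang and Wu under independence also vary with the smoothness of the densities. Rosen (2012) and Khan and Tamer (2026) study identification in short quantile panels, and Zhu (2019) gives minimax bounds for entries of the common component in mean models. To my knowledge, the exponent (\ref{gamma}) and the necessity of the growth condition are new.

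Section 2 describes the model and the estimator. Section 3 states the results, and Section 4 concludes. Appendix A contains all proofs.

\section{The Quantile Factor Model}

\subsection{Model}

Fix $\tau\in(0,1)$ and the number of factors $r$. The observations are
\[
x_{it}=\lambda_{0i}'f_{0t}+u_{it},\qquad P(u_{it}\le0)=\tau,\qquad i\le N,\ t\le T.
\]
The matrices $\Lambda_0$ and $F_0$, with rows $\lambda_{0i}'$ and $f_{0t}'$, are parameters. When they are drawn at random, the assumptions refer to the conditional law of the errors given them. For a matrix $A$ with rows $A_1',\dots,A_n'$, let
\[
|A|_1=\frac1n\sum_i\|A_i\|,\qquad |A|_2=\Big(\frac1n\sum_i\|A_i\|^2\Big)^{1/2},\qquad |A|_\infty=\max_i\|A_i\|.
\]
\begin{description}
\item[A1] \textbf{(Strong factors)} $F_0'F_0/T=I_r$, the eigenvalues of $\Lambda_0'\Lambda_0/N$ are at least $\sigma>0$, and $|\Lambda_0|_\infty,|F_0|_\infty\le B-1$.
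\item[A2] \textbf{(Smoothness $s\ge1$)} The error $u_{it}$ has distribution function $H_{it}$ with $H_{it}(0)=\tau$. Its density satisfies $q_{it}\le L$ everywhere and $q_{it}\ge\underline q>0$ on $[-\kappa,\kappa]$, where $0<\kappa\le1$. With $l=\lceil s\rceil-1$, the derivatives of $H_{it}$ of orders $1,\dots,l$ are bounded by $L$, and $|H_{it}^{(l)}(x)-H_{it}^{(l)}(y)|\le L|x-y|^{s-l}$ for all $x,y$.
\end{description}
Thus $s=1$ means bounded densities and $s=2$ means Lipschitz densities. As in CDG and Liu (2026), the error distributions may vary freely with $i$ and $t$. The lower bounds use this freedom.

\subsection{Exact and approximate models}

The model is \emph{exact} if the errors are mutually independent. It is \emph{approximate} if the following condition holds, where $p\in[2,\infty]$, $D\ge1$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable.
\begin{description}
\item[A3] \textbf{(Dependence $(p,D)$)} For all measurable functions with $|g_{it}|\le1/D$,
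\[
\log\E\exp\sum_{i,t}\big\{g_{it}(u_{it})-\E g_{it}(u_{it})\big\}\le D\sum_{i,t}\|g_{it}(u_{it})\|_p^2 .
\]
\end{description}
The condition weakens as $p$ or $D$ increases. Liu's condition requires that, for functions $g_{it}$ with oscillation at most $c_{it}$, the same centered sum exceed any $x>0$ in absolute value with probability at most $2\exp\{-x^2/(C_D\sum c_{it}^2)\}$.

\begin{prop}[The two ends of the scale]
(a) A3 implies Liu's condition with $C_D=2D$. Liu's condition with $C_D\ge1/2$ implies A3 with $p=\infty$ and $D$ equal to an absolute constant times $C_D$.

(b) A3 holds with $p=2$ if the errors can be divided into at most $D$ classes, each consisting of mutually independent variables. It also holds with $p=2$ if each $u_{it}$ is a function of a standard normal $z_{it}$, and the $z_{it}$ are jointly normal with a correlation matrix whose eigenvalues are at most $D$.
\end{prop}

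In particular, exact models satisfy A3 with $p=2$ and $D=1$. Let $\M(s,p,D)$ be the set of models, consisting of $\Lambda_0$, $F_0$ and a law of the errors, that satisfy A1--A3.

The constants $c$ and $C$ are positive and depend only on $r,\tau,s,p,B,\sigma,L,\underline q,\kappa$ and the kernel introduced below. They never depend on $N$, $T$ or $D$. The lower bounds need a class that is not degenerate. I therefore take $B$ and $L$ to be large enough, and $\sigma$ and $\underline q$ small enough, in terms of $r$, $s$ and $\tau$.

\subsection{The estimator and the loss}

Let $\rho_\tau(u)=u(\tau-\I\{u\le0\})$. Let $K$ be a bounded kernel supported on $[-1,1]$, with $\int K=1$ and $\int v^jK(v)\,dv=0$ for integers $1\le j<s$. For $h\ge0$, put $\ell_h(u)=\int\rho_\tau(u-hv)K(v)\,dv$. The estimator is any measurable global minimizer
\[
(\widetilde\Lambda,\widetilde F)\in\arg\min_{(\Lambda,F)\in\Theta}\frac1{NT}\sum_{i,t}\ell_h(x_{it}-\lambda_i'f_t),
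\]
where $\Theta=\{(\Lambda,F):|\Lambda|_\infty\le B,\ |F|_\infty\le B,\ F'F/T=I_r\}$. The case $h=0$ is QFA. For $h>0$, the smoothed loss of CDG with kernel $k$ is, up to an additive constant, the case $K(v)=2k(v)+vk'(v)$.

The usual requirement that $\Lambda'\Lambda$ be diagonal only selects an orthogonal rotation. I omit it and use the pseudometrics
\[
\Ls_a(\Lambda,\Lambda^*)=\min_{O'O=I_r}|\Lambda O-\Lambda^*|_a,\qquad a=1,2,
\]
and likewise for the factors. Here $\Ls_1\le\Ls_2$, and $\Ls_2$ is the normalized Frobenius loss.

\section{Identification, Rates and Inference under Weak Dependence}

\subsection{Observational equivalence}

The first result concerns a single period. Independent copies of it give two panels with the same distribution for every $T$.

\begin{thm}[Two representations of the same data]
Let $N\ge2$ and $S\subset\{1,\dots,N\}$. In each case below there is a random vector $(x_1,\dots,x_N)$ with two representations
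\begin{equation}\label{two}
x_i=f+u_i=\big(1+\delta\,\I\{i\in S\}\big)f^*+u_i^*.
\end{equation}
The factors $f$ and $f^*$ take finitely many values in $[1/2,2]$. The law of $u$ given $f$ and the law of $u^*$ given $f^*$ both satisfy A2 and A3.
\begin{enumerate}
\item[(a)] $s\ge1$, $p\in[2,\infty]$, $2\le D\le N$, and $\delta=c(D/N)^\gamma$.
\item[(b)] $s\ge3/2$, $p=2$, $D=17$, and $\delta=cN^{-2s/(2s+1)}$.
\item[(c)] $|S|=1$, $s\ge1$, $p=2$, $2\le D\le N$, and $\delta=c\sqrt{D/N}$.
\end{enumerate}
In (b) and (c), $f$ is uniform on an equally spaced grid in $[1,2]$, and the $u_i$ are i.i.d.\ normal and independent of $f$.
\end{thm}

If $S$ is a nonempty proper subset, the two loading vectors are not proportional, so no normalization reconciles them.

The second exponent in (\ref{gamma}) arises as follows. Let $w=\sqrt{D/N}$. A common random sign may change each error density by $\pm\delta/w$ on a window of width $h$, provided that $(\delta/w)h^{1-1/p}\lesssim w$. Moving the factor by $\pm w$ according to the same sign then shifts each quantile by order $\delta$. Smoothness permits the resulting change in the marginal distributions if $\delta\lesssim h^s$. The two constraints meet at $\delta\asymp w^{2s/(s+1-1/p)}$.

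Part (b) shows that the problem is present for the most familiar data. Consider a confidence interval for the ratio of the average loading in $S$ to the average loading outside $S$. If its coverage is at least $1-\alpha$ throughout $\M(s,2,17)$, it contains both $1$ and $1+\delta$ with probability at least $1-2\alpha$ under the independent normal model in (b). This holds however large $T$ is.

\subsection{A linear expansion under concentration alone}

For $h>0$ let $\psi_h=\ell_h'$ and $\xi_{it}=\psi_h(u_{it})-\E\psi_h(u_{it})$. Put $d_{it}=q_{it}(0)$ and
\[
\Phi_i=\frac1T\sum_td_{it}f_{0t}f_{0t}',\qquad \Psi_t=\frac1N\sum_id_{it}\lambda_{0i}\lambda_{0i}',\qquad \eta=\sqrt{\frac{D}{\min\{N,T\}}}.
\]
Let $A^\circ$ and $G^\circ$ have rows
\[
A_i^\circ=\Phi_i^{-1}\frac1T\sum_t\xi_{it}f_{0t},\qquad G_t^\circ=\Psi_t^{-1}\frac1N\sum_i\xi_{it}\lambda_{0i}.
\]
These are the linear terms of smoothed quantile regressions on the true factors and on the true loadings.

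\begin{thm}[Expansion]
Suppose that A1--A3 hold with $1\le D\le\min\{N,T\}$, and let $\eta\le h\le\eta^{1/s}$. There is a random orthogonal matrix $O$ such that
\[
\E\,|\widetilde\Lambda O-\Lambda_0-A^\circ|_1+\E\,|\widetilde FO-F_0-G^\circ|_1\le C\Big(h^s+\frac{\eta^2}{h^{1-1/p}}\Big).
\]
The bandwidth $h_*=\eta^{2\gamma/s}$ is admissible and gives the bound $C\eta^{2\gamma}$.
\end{thm}

The theorem needs no mixing, no ordering of the units, and no relation between $N$ and $T$. The proof tests the first-order conditions only against bounded directions. The nonlinear part of the score then has to be controlled only in the cut norm, for which concentration suffices. A stability bound for the Hessian in $|\cdot|_1$ converts this control into the expansion.

\subsection{Optimality of the rates}

\begin{thm}[Separate minimax rates]
Let $s\ge1$, $p\in[2,\infty]$, $\min\{N,T\}\ge16r$ and $2\le D\le\min\{N,T\}$. Then
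\begin{align*}
\inf_{\widehat\Lambda}\sup_{\M(s,p,D)}\E\,\Ls_1(\widehat\Lambda,\Lambda_0)&\asymp\sqrt{\frac DT}+\Big(\frac DN\Big)^{\gamma},\\
\inf_{\widehat F}\sup_{\M(s,p,D)}\E\,\Ls_1(\widehat F,F_0)&\asymp\sqrt{\frac DN}+\Big(\frac DT\Big)^{\gamma},
\end{align*}
where the infima are over all estimators and $\asymp$ means that the ratio lies in $[c,C]$. If $p=\infty$, the same statements hold for $\Ls_2$. Smoothed QFA with bandwidth $h_*$ attains all these rates simultaneously.
\end{thm}

Table 1 lists some values of $\gamma$. With $s=1$ and $p=\infty$, Theorem 3 shows that Liu's rate is optimal for the loadings and for the factors separately. With $s>1$, it can be improved for the loadings when $T/N$ and $N/D$ diverge, and symmetrically for the factors.

\begin{table}[h]
\centering
\caption{The exponent $\gamma(s,p)$}
\begin{tabular}{lccccc}
\hline
 & $s=1$ & $s=3/2$ & $s=2$ & $s=3$ & $s\to\infty$\\
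\hline
Liu's condition ($p=\infty$) & $1/2$ & $3/5$ & $2/3$ & $3/4$ & $1$\\
Bernstein-type condition ($p=2$) & $1/2$ & $3/4$ & $4/5$ & $6/7$ & $1$\\
\hline
\end{tabular}
\end{table}

For the common component, a bounded dependence constant does not change the rate. For the loadings it can. Exact models belong to $\M(s,2,2)$, and $\gamma(s,2)>\gamma(s,\infty)$ for every $s>1$. If $T\ge N^2$, for example, passing from independence to Liu's condition costs a power of $N$.

\subsection{Asymptotic distribution}

Fix $D$ and let $N,T\to\infty$. Call an estimator $\widehat\Lambda$ \emph{asymptotically linear} on $\M(s,p,D)$ if
\[
\sqrt T\,\Ls_1(\widehat\Lambda,\Lambda_0+A^\chi)\to_p0\ \text{ uniformly on }\M(s,p,D),\qquad A_i^\chi=\frac1T\sum_t\chi_{it}(u_{it}),
\]
for some uniformly bounded functions $\chi_{it}$ with $\E\chi_{it}(u_{it})=0$. These functions may depend on the model and on $N$ and $T$.

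\begin{thm}[The growth condition]
Let $s>1$, $p\in[2,\infty]$ and $D\ge2$ be fixed. An asymptotically linear estimator of the loadings on $\M(s,p,D)$ exists if and only if $\sqrt T/N^{\gamma}\to0$. In that case smoothed QFA with bandwidth $h_*$ is one. The same holds for the factors, with $N$ and $T$ exchanged.
\end{thm}

With Lipschitz densities, Bai's condition $T=o(N^2)$ thus becomes $T=o(N^{4/3})$ when $p=\infty$ and $T=o(N^{8/5})$ when $p=2$. No finite degree of smoothness restores it.

\begin{cor}[Normal limits]
In the setting of Theorem 4, let $\sqrt T/N^\gamma\to0$ and $h=h_*$. Along any sequence of models there are sets of units $\mathcal I_N$, with $|\mathcal I_N|/N\to1$, such that for every sequence $i\in\mathcal I_N$,
\[
\sqrt T\,(O'\widetilde\lambda_i-\lambda_{0i})=\Phi_i^{-1}\frac1{\sqrt T}\sum_t\xi_{it}f_{0t}+o_P(1).
\]
If $p<\infty$, $\xi_{it}$ may be replaced by $\tau-\I\{u_{it}\le0\}$. If $\Phi_i\to\Phi$ and the normalized sum converges to $N(0,\Omega)$, the limit is $N(0,\Phi^{-1}\Omega\Phi^{-1})$.
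\end{cor}

Theorem 2 of Liu (2026) obtains a sandwich limit for every unit under the additional assumptions listed in the introduction. Under concentration alone, the exceptional units cannot be removed when $T/N\to\infty$. By Theorem 1(c), the ratio of two given loadings can be ambiguous by order $N^{-1/2}$, whatever the smoothness.

\subsection{The role of smoothing}

\begin{thm}[Unsmoothed QFA]
Let $r=1$ and $s\ge1$. There is a constant $D_0$ such that, whenever $D_0\le D\le N\le T$, the class $\M(s,\infty,D)$ contains a model with the following properties. The error vectors are i.i.d.\ over time. All errors have the same distribution, a mixture of two normal distributions with unit variance. With probability at least $1-C/N$, the estimator with $h=0$ satisfies
\[
\Ls_1(\widetilde\Lambda,\Lambda_0)\ge c\sqrt{D/N}.
\]
For fixed $D\ge D_0$ and $T\ge N\to\infty$, this estimator is not asymptotically linear on $\M(s,\infty,D)$.
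\end{thm}

For $s>1$ and such a fixed $D$, the smoothed estimator is therefore asymptotically linear at $N=T$ and the unsmoothed one is not. If $T/N\to\infty$, the unsmoothed estimator also misses the minimax rate.

\section{Conclusion}

With strong factors and $s$-smooth errors, an approximate quantile factor model determines its loadings, in the worst case, only up to order $(D/N)^\gamma$, where $\gamma<1$. Smoothed QFA reaches this limit, and $\sqrt T/N^\gamma\to0$ takes the place of Bai's condition when $s>1$ and $D$ is fixed. The results concern global minimizers, and the optimal bandwidth depends on $s$, $p$ and $D$. I have not treated data-driven bandwidths, or the sharp Frobenius rate when $p<\infty$.

\appendix
\section{Notation and Proofs}

\subsection{Notation}

Let $\nu=1/p$, and let $p'=1/(1-\nu)\le2$ be the conjugate exponent. For $N\times T$ arrays, $\langle U,V\rangle=(NT)^{-1}\sum U_{it}V_{it}$, $\|U\|_{NT}^2=\langle U,U\rangle$, and $U\circ V$ is the entrywise product. For an array of functions $g=(g_{it})$, let
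\[
\G(g)=\frac1{NT}\sum_{i,t}\{g_{it}(u_{it})-\E g_{it}(u_{it})\}.
\]
Since $e^x\le1+x+\frac34x^2$ for $x\le1$, every random variable with $|X|\le1$ satisfies
\begin{equation}\label{elem}
\log\E e^{X-\E X}\le\tfrac34\E X^2.
\end{equation}

\subsection{Proof of Proposition 1}

(a) Let $m_{it}=\sup|g_{it}|<\infty$. A cell with $m_{it}>1/D$ contributes at most $2m_{it}\le2Dm_{it}^2$ to the centered sum. Applying A3 to the other cells gives
\begin{equation}\label{subg}
\log\E\exp\{NT\,\G(g)\}\le2D\sum_{i,t}\sup|g_{it}|^2\qquad\text{for all bounded }g.
\end{equation}
After subtracting constants we may take $m_{it}\le c_{it}/2$, and Chernoff's bound gives $C_D=2D$. The converse is the standard bound on the moment generating function of a centered variable with sub-Gaussian tails.

(b) In both cases $\E\prod e^{g_{it}(u_{it})}\le\prod(\E e^{Dg_{it}(u_{it})})^{1/D}$. In the first case this is H\"older's inequality across the classes, as in Janson (2004). In the second it is Theorem 1 of Chen, Dafnis and Paouris (2015). Now apply (\ref{elem}) to $Dg_{it}(u_{it})$. $\blacksquare$

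Scaling $g$ toward zero in A3 also gives, for bounded $g$,
\begin{equation}\label{var}
\operatorname{Var}\sum_{i,t}g_{it}(u_{it})\le2D\sum_{i,t}\|g_{it}(u_{it})\|_p^2 .
\end{equation}

\subsection{Proof of Theorem 1}

Say that a law $Q$ on $\R^N$ has \emph{constant} $V$ if $\log\E_Q\exp\sum_i(g_i-\E_Qg_i)\le V\sum_i\E_Qg_i^2$ for all $g_i=g_i(x_i)$ with $|g_i|\le1$. By (\ref{elem}), product laws have constant $3/4$.

\begin{lem}\label{mix}
(i) Let $P$ be a product law. If $Q\le2P$ and each marginal of $Q$ is at least half the corresponding marginal of $P$, then $Q$ has constant $8$.

(ii) Let $Q_+$ and $Q_-$ have constant $V\ge1/2$ and marginal densities $q_{i+}$ and $q_{i-}$. Put $q_i=(q_{i+}+q_{i-})/2$, and let $\mu_i$ be the norm of $(q_{i+}-q_{i-})/(2q_i)$ in $L^{p'}(q_i)$. Then $(Q_++Q_-)/2$ satisfies A3 for every $D\ge2V+\frac12\sum_i\mu_i^2$.
\end{lem}

\begin{proof}
(i) Let $Y=\sum(g_i-\E_Pg_i)$ and $v=\sum\E_Pg_i^2\le2\sum\E_Qg_i^2$, so that $\E_Pe^Y\le e^v$. If $v\le1$, then
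\[
\log\E_Qe^{Y-\E_QY}\le\E_Q(e^Y-1-Y)\le2(e^v-1)\le4v.
\]
If $v>1$, the left side is at most $\log2+v+\sqrt{2v}\le4v$.

(ii) Take $\E$ and $\|\cdot\|_p$ under the mixture. Then $\E_\pm g_i^2\le2\|g_i\|_p^2$. Also $\E_\pm g_i-\E g_i=\pm m_i$, where $|m_i|\le\mu_i\|g_i\|_p$ by H\"older's inequality. The moment generating function is thus at most $\exp(2V\sum\|g_i\|_p^2)\cosh(\sum m_i)$. Finish with $\cosh x\le e^{x^2/2}$ and the Cauchy--Schwarz inequality.
\end{proof}

Let $\Gamma$ be the distribution function of a unit-variance normal law with $\Gamma(0)=\tau$, and let $\varphi=\Gamma'$. Fix a smooth function $\beta$ supported on $[-1,1]$ with $\beta(0)=1$, and put $\epsilon=\sqrt{D/N}\le1$. Two constants are chosen in turn: first a large $C_1\ge3$, then a small $c_1$. In this subsection $C$ depends on neither, and $C'$ may depend on $C_1$ but not on $c_1$.

\medskip\noindent\emph{Step 1: a grid of factor values.} Steps 1--3 prove (a) for $s\ge1+\nu$, and (c). In case (a) put $\vartheta=2/(s+1-\nu)\le1$ and $\delta=c_1\epsilon^{s\vartheta}=c_1(D/N)^\gamma$. In case (c) put $\vartheta=0$ and $\delta=c_1\epsilon$. Define
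\[
m=\lceil2\epsilon^{\vartheta-1}\rceil,\qquad M=2m\Big\lceil\frac{C_1}{m\epsilon}\Big\rceil-1,\qquad w=\frac1M,\qquad h=\frac{mw}2 .
\]
Since $2\epsilon^\vartheta\le m\epsilon\le3\epsilon^\vartheta$, we have $\epsilon/(4C_1)\le w\le\epsilon/C_1$ and $\epsilon^\vartheta/(4C_1)\le h\le\epsilon^\vartheta/2$. In both cases, therefore,
\begin{equation}\label{sizes}
\delta/w\le C'c_1,\qquad \delta h^{-s}\le C'c_1,\qquad |S|\,(\delta/w)^2h^{2-2\nu}\le C'c_1^2D .
\end{equation}

For $j=1,\dots,M$ let $z_j=1+jw$, $\Gamma_j=\Gamma(\cdot-z_j)$ and $\varphi_j=\Gamma_j'$. Draw a state $(j,\omega)$ uniformly from $\{1,\dots,M\}\times\{-1,1\}$. Set $k=j$ if $\omega=1$ and $k=j-1$ if $\omega=-1$. A value $k\in\{1,\dots,M-1\}$ comes from the $n_k=2$ states $(k,1)$ and $(k+1,-1)$. The values $k=0$ and $k=M$ each come from $n_k=1$ state.

Let $\bar\Gamma_k$ be the average of $\Gamma_j$ over the states that give $k$, and let $z_k^*$ be its $\tau$-quantile. The $z_k^*$ are distinct and lie in $[1,2]$, and $1+kw\le z_k^*\le1+(k+1)w$. The two factors are
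\[
f=z_j,\qquad f^*=z_k^*.
\]

\medskip\noindent\emph{Step 2: the marginal distributions.} Divide $\{0,\dots,M\}$ into consecutive blocks of length $2m$. Pair each $k$ with the element $\bar k=k\pm m$ of its block. Put
\[
y_k=(1+\delta)z_k^*,\qquad \alpha_k=n_k\{\bar\Gamma_k(y_k)-\tau\},
\]
\[
b_k(x)=\alpha_k\beta\Big(\frac{x-y_k}h\Big)-\alpha_{\bar k}\beta\Big(\frac{x-y_{\bar k}}h\Big),\qquad J_j=\sum_{k<j}b_k .
\]
Then $|\alpha_k|\le C\delta$. Since $|y_k-y_{\bar k}|\ge(m-1)w\ge h$, we have $b_k(y_k)=\alpha_k$. Since $b_{\bar k}=-b_k$, complete blocks cancel, and $J_0=J_{M+1}=0$. Each $J_j$ thus involves at most one block. It is supported on an interval of length at most $Ch$ in $[0,5]$, and
\[
|J_j'|\le Cm\delta/h\le C\delta/w .
\]
For small $c_1$ this gives $|J_j'|\le\varphi_j/2$, so $\Gamma_j\pm J_j$ are distribution functions.

Given $(j,\omega)$, let the $x_i$ be independent, with distribution function $\Gamma_j+\omega J_j$ for $i\in S$ and $\Gamma_j$ for $i\notin S$.

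Given $f=z_j$, every $x_i$ has distribution function $\Gamma_j$, so $u_i=x_i-f$ has distribution function $\Gamma$. Given $f^*=z_k^*$, a unit outside $S$ has distribution function $\bar\Gamma_k$, with $\tau$-quantile $f^*$. A unit in $S$ has distribution function
\[
\bar\Gamma_k+(J_k-J_{k+1})/n_k=\bar\Gamma_k-b_k/n_k .
\]
This formula includes $k=0$ and $k=M$. Its value at $y_k=(1+\delta)f^*$ is $\tau$. Both representations in (\ref{two}) therefore satisfy the quantile restriction. The H\"older norm of $b_k$ is at most $C\delta h^{-s}\le1$, and every density is at least half of its unperturbed counterpart. This proves A2.

\medskip\noindent\emph{Step 3: dependence.} Given either factor, the law of $x$ is a product law or an equal mixture of two product laws. Consider $\mu_i$ in Lemma \ref{mix}(ii). The difference between the normal parts, when present, contributes at most $Cw$. Indeed $p'\le2$, $q_i\ge\varphi_k/4$, and $\int(\varphi_k-\varphi_{k+1})^2/\varphi_k=e^{w^2}-1$. The terms $J'$ contribute at most $C(\delta/w)h^{1-\nu}$, because $q_i$ is bounded above and below on $[0,5]$. By (\ref{sizes}),
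\begin{equation}\label{mu}
\sum_i\mu_i^2\le CNw^2+C|S|(\delta/w)^2h^{2-2\nu}\le(C/C_1^2+C'c_1^2)D\le D/2 .
\end{equation}
Since $3/2+D/4\le D$ for $D\ge2$, A3 holds. In case (c), $\omega$ affects only one coordinate, so the law of $x$ given $j$ is the normal product law $P_j$ with marginals $\Gamma_j$.

\medskip\noindent\emph{Step 4: part (b).} Use the quantities of case (a) with $p=2$ and $D=2$. We keep the marginals given $(j,\omega)$ and change the joint law. Assume $n=|S|\ge1$, since otherwise there is nothing to change. Let $\zeta=J_j'/\varphi_j$, and take expectations under $P_j$. Then $\E\zeta=0$ and $|\zeta|\le1/2$. By (\ref{sizes}), $n\E\zeta^2\le1/8$ for small $c_1$.

The continuous function $a\mapsto a(\E\sqrt{1-a^2\zeta^2})^{n-1}$ is at most $1$ at $a=1$. At $a=2$ it is at least $2(1-4n\E\zeta^2)\ge1$. Choose $a\in[1,2]$ at which it equals $1$, and set
\[
W=\sum_{i\in S}\arcsin\{a\zeta(x_i)\},\qquad dQ_{j,\omega}=(1+\omega\sin W)\,dP_j .
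\]
The summands of $W$ are independent under $P_j$, and the sine of each has mean zero. Hence $\E\sin W=0$ and, for $i\in S$,
\[
\E[\sin W\mid x_i]=a\zeta(x_i)\big(\E\sqrt{1-a^2\zeta^2}\big)^{n-1}=\zeta(x_i).
\]
So $Q_{j,\omega}$ is a probability law with exactly the marginals of Step 2. Draw $x$ from it. The quantile restrictions, A2 and (\ref{mu}) involve only these marginals, and continue to hold.

Given $f=z_j$, the law of $x$ is $(Q_{j,1}+Q_{j,-1})/2=P_j$. Given $f^*$, Lemma \ref{mix} applies with $V=8$ and $\sum\mu_i^2\le1$, which gives A3 with $D=17$.

\medskip\noindent\emph{Step 5: part (a) for $s<1+\nu$.} Here $\gamma=s/2$. The following construction is valid for every $s\ge1$. Put $w=\epsilon/C_1$, $\delta=c_1\epsilon^s$, $z_\pm=1\pm w$, $y_\pm=(1+\delta)z_\pm$, and
\[
b_\pm(x)=\{\Gamma(\delta z_\pm)-\tau\}\,\beta\big(2(x-y_\pm)/w\big).
\]
The $\tau$-quantile $z^\circ$ of $\{\Gamma(\cdot-z_+)+\Gamma(\cdot-z_-)\}/2$ satisfies $|z^\circ-1|\le Cw^2$. For large $C_1$ and small $c_1$, the supports of $b_+$ and $b_-$ are therefore disjoint and exclude $z^\circ$.

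Draw a fair sign $\omega$. Given $\omega$, let the $x_i$ be independent with distribution functions
\begin{equation}\label{even}
\Gamma(\cdot-z_\omega)-\I\{i\in S\}(b_++b_-).
\end{equation}
Take $f^*=z_\omega$ and $f=z^\circ$. Given $f^*$, the $\tau$-quantile of $x_i$ is $(1+\delta\I\{i\in S\})f^*$. Its unconditional $\tau$-quantile is $f$. Since $\delta/w$ and $\delta w^{-s}$ are at most $C'c_1$, the functions (\ref{even}) are distribution functions and A2 holds, as in Step 2. Given $f^*$ the errors are independent. Unconditionally, $\mu_i\le Cw$, because the perturbation does not depend on $\omega$. Lemma \ref{mix}(ii) gives A3. $\blacksquare$

\subsection{A maximal inequality and a preliminary rate}

From here on $1\le D\le\min\{N,T\}$. Say that $g$ has \emph{size} $(v,b)$ if, for every $y>0$,
\[
P\Big(|\G(g)|>3v\sqrt{\frac{Dy}{NT}}+b\,\frac{Dy}{NT}\Big)\le2e^{-y}.
\]
Chernoff's bound gives two sufficient conditions. By (\ref{subg}), $g$ has size $(v,0)$ if $(NT)^{-1}\sum\sup|g_{it}|^2\le v^2$. By A3, it has size $(v,b)$ if $(NT)^{-1}\sum\|g_{it}(u_{it})\|_p^2\le v^2$ and $|g_{it}|\le b$ for all $i,t$.

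\begin{lem}\label{chain}
Let $(\mathcal T,\varrho)$ be a metric space with $\varepsilon$-nets of cardinality at most $(C/\varepsilon)^{C(N+T)}$ for $0<\varepsilon\le1$. Suppose that $\theta\mapsto\G(g^\theta)$ is continuous, that each $g^\theta$ has size $(v,b)$, and that $g^\theta-g^{\bar\theta}$ has size $(v\varrho(\theta,\bar\theta),b\varrho(\theta,\bar\theta))$. Then, with probability at least $1-e^{-(N+T)}$,
\[
\sup_\theta|\G(g^\theta)|\le C(v\eta+b\eta^2).
\]
\end{lem}

\begin{proof}
Approximate $\theta$ successively in nets of radius $2^{-j}$, $j\ge0$. At level $j$ there are at most $\exp\{C(j+1)(N+T)\}$ starting points or links, and the links have length at most $3\cdot2^{-j}$. Apply the tail bounds with $y$ a large multiple of $(j+1)(N+T)$, and take a union bound. Since $D(N+T)/(NT)\le2\eta^2$, summing over $j$ proves the claim.
\end{proof}

Two entropy bounds are used, each for $0<\varepsilon\le1$.
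\begin{enumerate}
\item[(E1)] The arrays of rank at most $2r$ with $\|\Delta\|_{NT}\le1$ have an $\varepsilon$-net of cardinality $(C/\varepsilon)^{C(N+T)}$. This follows from Cand\`es and Plan (2011, Lemma 3.1).
\item[(E2)] Any subset of $\{A\in\R^{n\times r}:|A|_2\le C\eta\}$ has an $\varepsilon\eta$-net in the norm $|\cdot|_\infty$ of cardinality $(C/\varepsilon)^{nr}$.
\end{enumerate}
For (E2), take a maximal $\varepsilon\eta$-separated set. The $|\cdot|_\infty$-balls of radius $\varepsilon\eta/2$ around its points are disjoint, and each has volume at least $(c\varepsilon\eta)^{nr}$. They lie in a Euclidean ball of radius $C\eta\sqrt n$, whose volume is at most $(C\eta)^{nr}$.

Write the polar decomposition $\widetilde F'F_0/T=O\Pi$, where $O$ is orthogonal and $\Pi$ is symmetric with eigenvalues in $[0,1]$. The pair $(\Lambda,F)=(\widetilde\Lambda O,\widetilde FO)$ is again a minimizer. Put
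\[
A=\Lambda-\Lambda_0,\qquad G=F-F_0,\qquad \Delta=\Lambda F'-\Lambda_0F_0'.
\]
The next lemma follows the consistency argument of CDG and Liu (2026).

\begin{lem}\label{prelim}
Under A1--A3, if $0\le h\le\eta^{1/s}$, then with probability at least $1-C\eta^2$,
\[
\|\Delta\|_{NT}+|A|_2+|G|_2\le C\eta,\qquad \|F_0'G/T\|\le C\eta^2 .
\]
\end{lem}

\begin{proof}
Taylor's theorem and the moment conditions on $K$ give, uniformly in $y$,
\begin{equation}\label{bias}
\E\psi_h(u_{it}-y)=\tau-\int H_{it}(y+hv)K(v)\,dv=\tau-H_{it}(y)+O(h^s),
\end{equation}
where $\psi_0(u)=\tau-\I\{u\le0\}$. By A2 and monotonicity, $y\{H_{it}(y)-\tau\}\ge cy^2$ for $|y|\le2B^2$. On this range, therefore,
\[
\E\{\ell_h(u_{it}-y)-\ell_h(u_{it})\}\ge cy^2-C\eta|y|.
\]

Let $g^U_{it}(u)=\ell_h(u-U_{it})-\ell_h(u)$. The loss is $C$-Lipschitz. Lemma \ref{chain} and (E1) thus bound $|\G(g^U)|$ by $Ca\eta$, uniformly over arrays $U$ of rank at most $2r$ with $\|U\|_{NT}\le a$. Use this for $a=\eta,2\eta,4\eta,\dots$ until $a$ exceeds $2B^2$. The total failure probability is at most $C(N+T)e^{-(N+T)}\le C\eta^2$. Outside this event, minimality gives
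\[
c\|\Delta\|_{NT}^2\le C\eta(\|\Delta\|_{NT}+\eta),
\]
so $\|\Delta\|_{NT}\le C\eta$.

Let $M_F=I-FF'/T$. Since $\Delta M_F=-\Lambda_0F_0'M_F$, we have $\|\Delta\|_{NT}^2\ge\sigma\operatorname{tr}(I-\Pi^2)$. Also $G'G/T=2(I-\Pi)$ and $F_0'G/T=\Pi-I$. This proves the bounds on $G$ and $F_0'G/T$. Finally, $|A|_2=\|AF'\|_{NT}=\|\Delta-\Lambda_0G'\|_{NT}\le C\eta$.
\end{proof}

\subsection{Proof of Theorem 2}

Let $R_h=h^s+\eta^2h^{\nu-1}$. Since $\eta\le h\le1$, both $\eta^2$ and $\eta^{\min\{s,2\}}$ are at most $R_h$. The random quantities in the theorem are bounded by a constant. We may therefore assume that $\eta$ is below a small constant, and disregard events of probability $C\eta^2$. We work on the event of Lemma \ref{prelim}. Throughout, $Y\in\R^{N\times r}$ and $Z\in\R^{T\times r}$ are arbitrary subject to $|Y|_\infty,|Z|_\infty\le1$.

\medskip\noindent\emph{Step 1: approximate first-order conditions.} I claim that
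\begin{equation}\label{foc}
|\langle\psi_h(u-\Delta),\,YF'+\Lambda Z'\rangle|\le C\eta^2 .
\end{equation}
Call a row of $\Lambda$ or $F$ active if its norm is $B$. An active row differs from the true row by at least $1$, so the fraction of active rows in each matrix is at most $C\eta^2$. Form $\bar Y$ and $\bar Z$ by replacing $Y_i$ with $-3\lambda_i$, and $Z_t$ with $-3f_t$, on active rows. For small $\eta$ we have $|\bar Z|_2\le2$.

For $a>0$ let $\Lambda_a=\Lambda+a\bar Y$, $F_a=F+a\bar Z$ and $S_a=(F_a'F_a/T)^{1/2}$. The operator norms of $S_a$ and $S_a^{-1}$ are at most $1+2a+O(a^2)$. In the pair $(\Lambda_aS_a,F_aS_a^{-1})$, each formerly active row thus has norm at most $B(1-3a)(1+2a+O(a^2))$. For small $a$ this pair belongs to $\Theta$, and its common component is $\Lambda_aF_a'$. Minimality gives
\[
\langle\psi_h(u-\Delta),\bar YF'+\Lambda\bar Z'\rangle\le0 .
\]
Because $\psi_h$ is bounded, restoring $Y$ and $Z$ changes the left side by at most $C\eta^2$. Repeating the argument for $(-Y,-Z)$ proves (\ref{foc}).

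\medskip\noindent\emph{Step 2: a bound in the cut norm.} Put $\xi_{it}(y)=\psi_h(u_{it}-y)-\E\psi_h(u_{it}-y)$, so that $\xi_{it}=\xi_{it}(0)$. Let $\mathcal B$ be the set of deterministic pairs $(A,G)$ with $|A|_2,|G|_2\le C\eta$ and $|A|_\infty,|G|_\infty\le2B$. Each pair defines $\Delta=(\Lambda_0+A)(F_0+G)'-\Lambda_0F_0'$, with $\|\Delta\|_{NT}\le C\eta$. I claim that, with probability at least $1-e^{-(N+T)}$,
\begin{equation}\label{cut}
\sup_{\mathcal B}\ \sup_{|\alpha_i|,|\beta_t|\le1}\Big|\frac1{NT}\sum_{i,t}\alpha_i\beta_t\{\xi_{it}(\Delta_{it})-\xi_{it}\}\Big|\le C\eta^2h^{\nu-1}.
\end{equation}

By bilinearity it suffices to consider $\alpha_i,\beta_t\in\{-1,1\}$. Since $\psi_h'=K(\cdot/h)/h$ and the densities are bounded, Minkowski's inequality gives
\[
\|\psi_h(u_{it}-y)-\psi_h(u_{it}-\bar y)\|_p\le Ch^{\nu-1}|y-\bar y|.
\]
The same difference is bounded pointwise by $C\min\{1,|y-\bar y|/h\}$.

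Index the functions $g_{it}(u)=\alpha_i\beta_t\{\psi_h(u-\Delta_{it})-\psi_h(u)\}$ by $(A,G,\alpha,\beta)$, with the metric
\[
\varrho=\eta^{-1}\big(|A-\bar A|_\infty+|G-\bar G|_\infty\big)+\I\{(\alpha,\beta)\ne(\bar\alpha,\bar\beta)\}.
\]
The entropy condition of Lemma \ref{chain} follows from (E2) and the fact that there are $2^{N+T}$ sign patterns. Each array has size $(v,b)=(C\eta h^{\nu-1},C)$. Increments have size $(v\varrho,b\varrho)$. For equal signs this follows from $\max|\Delta_{it}-\bar\Delta_{it}|\le C\eta\varrho$ and $\eta\le h$. For unequal signs it follows from $\varrho\ge1$ and the triangle inequality. Lemma \ref{chain} gives (\ref{cut}).

\medskip\noindent\emph{Step 3: linearization.} By (\ref{bias}) and A2,
\[
\psi_h(u_{it}-\Delta_{it})=\xi_{it}-d_{it}\Delta_{it}+\{\xi_{it}(\Delta_{it})-\xi_{it}\}+O\big(h^s+|\Delta_{it}|^{\min\{s,2\}}\big).
\]
The array $YF'+\Lambda Z'$ is a sum of $2r$ outer products of bounded vectors. Hence (\ref{foc}) and (\ref{cut}) give
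\[
|\langle\xi-d\circ\Delta,\,YF'+\Lambda Z'\rangle|\le CR_h .
\]
Now write $YF'+\Lambda Z'=YF_0'+\Lambda_0Z'+U$, where $U=YG'+AZ'$ has rank at most $2r$ and $\|U\|_{NT}\le C\eta$. Lemma \ref{chain} and (E1) give $|\langle\xi,U\rangle|\le C\eta^2$ for all such $U$, outside an event of probability $e^{-(N+T)}$. Also $|\langle d\circ\Delta,U\rangle|\le C\eta^2$ and $\|AG'\|_{NT}\le C\eta^2$. Thus
\begin{equation}\label{lin}
\big|\big\langle\xi-d\circ(AF_0'+\Lambda_0G'),\ YF_0'+\Lambda_0Z'\big\rangle\big|\le CR_h .
\end{equation}

Define the cross terms
\[
(\mathcal CG)_i=\frac1T\sum_td_{it}f_{0t}\lambda_{0i}'G_t,\qquad (\mathcal C^*A)_t=\frac1N\sum_id_{it}\lambda_{0i}f_{0t}'A_i .
\]
They satisfy $|\mathcal CG|_\infty\le C|G|_1$ and $|\mathcal C^*A|_\infty\le C|A|_1$. Let $\mathcal H(A,G)$ be the pair of matrices with rows $\Phi_iA_i+(\mathcal CG)_i$ and $\Psi_tG_t+(\mathcal C^*A)_t$. The norm of a pair is the sum of the norms of its components. Taking the supremum over $Y$ and $Z$ in (\ref{lin}) yields
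\begin{equation}\label{resid}
|\mathcal H(A-A^\circ,G-G^\circ)|_1\le CR_h+|\mathcal CG^\circ|_1+|\mathcal C^*A^\circ|_1 .
\end{equation}
Every entry of $\mathcal CG^\circ$, $\mathcal C^*A^\circ$ and $F_0'G^\circ/T$ has the form $\G(g)$ with $|g_{it}|\le C$. By (\ref{var}),
\begin{equation}\label{cross}
\E|\mathcal CG^\circ|_2+\E|\mathcal C^*A^\circ|_2+\E\|F_0'G^\circ/T\|\le C\sqrt{D/(NT)}\le C\eta^2 .
\end{equation}

\medskip\noindent\emph{Step 4: stability of the Hessian.} Every pair of matrices $(A,G)$ satisfies
\begin{equation}\label{stab}
|A|_1+|G|_1\le Ce,\qquad\text{where } e=|\mathcal H(A,G)|_1+\|F_0'G/T\|.
\end{equation}
To see this, let $(P,Q)=\mathcal H(A,G)$, $\bar A_i=A_i-\Phi_i^{-1}P_i$ and $\bar G_t=G_t-\Psi_t^{-1}Q_t$. The inverses are bounded by A1 and A2. Only cross terms remain in $\mathcal H(\bar A,\bar G)$, so $|\mathcal H(\bar A,\bar G)|_\infty\le Ce$. Also $\|F_0'\bar G/T\|\le Ce$. Pairing $\mathcal H(\bar A,\bar G)$ with $(\bar A,\bar G)$ gives
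\[
\underline q\,\|\bar AF_0'+\Lambda_0\bar G'\|_{NT}^2\le Ce\,(|\bar A|_2+|\bar G|_2).
\]
Expanding the square gives
\[
\|\bar AF_0'+\Lambda_0\bar G'\|_{NT}^2\ge|\bar A|_2^2+\sigma|\bar G|_2^2-Ce|\bar A|_2 .
\]
Hence $|\bar A|_2+|\bar G|_2\le Ce$, which implies (\ref{stab}).

Apply (\ref{stab}) to $(A-A^\circ,G-G^\circ)$. Together with (\ref{resid}), (\ref{cross}) and Lemma \ref{prelim}, it gives the bound $CR_h$ in expectation. Finally, $1/2\le\gamma\le s/2$ gives $\eta\le h_*\le\eta^{1/s}$, and $\gamma\le s/(s+1-\nu)$ gives $\eta^2h_*^{\nu-1}\le h_*^s=\eta^{2\gamma}$. $\blacksquare$

\subsection{Proof of Theorem 3}

\emph{Upper bound in $\Ls_1$.} By (\ref{var}), $\E|A^\circ|_1\le C\sqrt{D/T}$. Since $\gamma\ge1/2$, we have $\eta^{2\gamma}\le(D/N)^\gamma+\sqrt{D/T}$. Theorem 2 gives the bound for the loadings, and the bound for the factors follows in the same way.

\medskip\noindent\emph{Upper bound in $\Ls_2$ for $p=\infty$.} Again take $\eta$ small and work on the event of Lemma \ref{prelim}. Now $R_h=h^s+\eta^2/h$. The pair $(\Lambda-aA,F)$ is feasible for $0\le a\le1$, so $\langle\psi_h(u-\Delta),AF'\rangle\ge0$. By (\ref{bias}),
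\begin{equation}\label{vi}
\langle H(\Delta)-\tau,AF'\rangle\le(\Xi+Ch^s)|A|_2,
\end{equation}
where $H(\Delta)$ has entries $H_{it}(\Delta_{it})$ and
\[
\Xi=\sup_{(A,G)\in\mathcal B,\ |Y|_2\le1}|\langle\xi(\Delta),Y(F_0+G)'\rangle|.
\]

By (\ref{subg}), the process defining $\Xi$ is sub-Gaussian with scale $C\sqrt{D/(NT)}$ in the pseudometric $\{(NT)^{-1}\sum\sup|g_{it}-\bar g_{it}|^2\}^{1/2}$. This pseudometric is at most
\[
C\min\big\{1,\ |Y-\bar Y|_2+h^{-1}|A-\bar A|_\infty+h^{-1}|G-\bar G|_2\big\}.
\]
Cover $Y$ and $G$ in $|\cdot|_2$, and cover $A$ by (E2), using $\eta\le h$. The logarithm of the $\varepsilon$-covering number is at most $CN\log(C/\varepsilon)+CT\log_+\{C\eta/(h\varepsilon)\}$. The process vanishes at $Y=0$, so Dudley's entropy bound gives
\[
\E\,\Xi\le C\sqrt{\frac D{NT}}\Big(\sqrt N+\sqrt T\,\frac\eta h\Big)\le C\Big(\sqrt{\frac DT}+\frac{\eta^2}h\Big).
\]

For the left side of (\ref{vi}), write $\Delta_{it}=z+y$ with $z=A_i'f_t$ and $y=\lambda_{0i}'G_t$. Let $\varsigma=\min\{s-1,1\}$. By A2,
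\[
z\{H_{it}(z+y)-\tau\}\ge cz^2+d_{it}yz-C|z||y|(|z|^\varsigma+|y|^\varsigma).
\]
Average over $i$ and $t$. The first term gives $c|A|_2^2$. The last is at most $C|A|_2\eta^{1+\varsigma}\le C|A|_2R_h$ in absolute value. Using $F=F_0+G$, the middle term is at most
\[
|A|_2\big(|\mathcal CG|_2+C\eta^2\big)\le|A|_2\big(|\mathcal CG^\circ|_2+C|G-G^\circ|_1+C\eta^2\big)
\]
in absolute value. Divide (\ref{vi}) by $|A|_2$ and use Theorem 2 and (\ref{cross}). This gives $\E|A|_2\le C(\sqrt{D/T}+R_h)$.

For the factors, let $F_a=(1-a)F+aF_0$ and $S_a=(F_a'F_a/T)^{1/2}$. Then $S_a\preceq I$ and $S_a=I-a(I-\Pi)+O(a^2)$, where $\|I-\Pi\|\le C\eta^2$. The rows of $F_a$ have norm at most $B-a$. So $(\Lambda S_a,F_aS_a^{-1})$ is feasible for small $a$, and $\langle\psi_h(u-\Delta),\Lambda G'\rangle\ge0$. Moreover $\Delta=\Lambda G'+AF_0'$, and $\|\Lambda G'\|_{NT}^2\ge\sigma|G|_2^2/2$ for small $\eta$. The preceding argument with the two dimensions exchanged gives $\E|G|_2\le C(\sqrt{D/N}+R_h)$. Take $h=h_*$.

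\medskip\noindent\emph{Reduction of the lower bounds to one factor.} Divide the units into $r$ groups of nearly equal size, and do the same for the periods. In block $(1,1)$ place a one-factor model with loadings $l_i\in[1,2]$ and factors in $[1/2,2]$. Let the common component be $1$ in the other diagonal blocks and $0$ elsewhere. Outside block $(1,1)$ use independent errors with distribution function $\Gamma$.

After normalization A1 holds, and the loadings of the first group are $l_i\mathbf y$ for a vector $\mathbf y$ with $\|\mathbf y\|\ge c$. A3 is preserved by discarding coordinates and by combining independent arrays. Let the first group have $N_1$ units, and choose disjoint subsets $S$ and $S'$ of it, each of size $n=\lfloor N_1/2\rfloor\ge8$. Define
\[
\theta(\Lambda)=\frac1N\Big\|\sum_{i\in S}\lambda_i-\sum_{i\in S'}\lambda_i\Big\|.
\]
This contrast is invariant to orthogonal rotations and $1$-Lipschitz in $\Ls_1$.

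\medskip\noindent\emph{The term $(D/N)^\gamma$.} Fill block $(1,1)$ with independent copies, one per period, of the first $N_1$ coordinates of the vector in Theorem 1(a). The same data then have two normalized loading matrices, $\Lambda_0$ and $\Lambda_0^*$, with
\begin{equation}\label{sep}
\theta(\Lambda_0)=0,\qquad \theta(\Lambda_0^*)\ge c(D/N)^\gamma .
\end{equation}
For every estimator, the two losses sum to at least $c(D/N)^\gamma$. Conditional on either factor path, the corresponding model belongs to $\M(s,p,D)$. Each expected loss is therefore at most the maximal risk, and the bound follows.

\medskip\noindent\emph{The term $\sqrt{D/T}$.} This part adapts the repeated-error construction in Theorem 3 of Liu (2026). In block $(1,1)$ let the factor equal $1$. Let the errors have distribution function $\Gamma$, be constant over runs of $\lfloor D\rfloor$ periods (the last run may be shorter), and be independent across runs and units. A3 holds by Proposition 1(b).

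For $\omega\in\{0,1\}^S$, set $l_i=1+\varpi\omega_i$ on $S$ and $l_i=1$ elsewhere. The Varshamov--Gilbert lemma provides the zero vector and at least $2^{n/8}$ others, pairwise differing in at least $n/8$ places. For two such hypotheses $l$ and $\bar l$, and any vectors $\mathbf x$ and $\mathbf y$,
\[
|l_i\bar l_j-l_j\bar l_i|\,\|\mathbf y\|\le2\|l_i\mathbf x-\bar l_i\mathbf y\|+2\|l_j\mathbf x-\bar l_j\mathbf y\|.
\]
Pair each $i$ at which they differ with a distinct $j\in S'$. The display shows that the hypotheses are $c\varpi$ apart in $\Ls_1$.

Their Kullback--Leibler divergences from the hypothesis $\omega=0$ are at most $CnT\varpi^2/D$. For $\varpi=c\sqrt{D/T}$ this is at most $\frac1{16}\log2^{n/8}$. Fano's method (Tsybakov, 2009, Theorem 2.5) gives a maximal risk of at least $c\varpi$.

Assumptions A2 and A3 are invariant to transposing the panel. Transposing both constructions and normalizing gives the lower bounds for the factors. Since $\Ls_2\ge\Ls_1$, the proof is complete. $\blacksquare$

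\subsection{Proofs of Theorem 4 and Corollary 1}

For $s>1$ we have $\gamma>1/2$. If $\sqrt T/N^\gamma\to0$, then $\sqrt T\eta^{2\gamma}\to0$. Theorem 2 gives asymptotic linearity with $\chi_{it}(u_{it})=\Phi_i^{-1}\xi_{it}f_{0t}$.

Conversely, let $\widehat\Lambda$ be asymptotically linear. By (\ref{var}), $\E\theta(A^\chi)\le C\sqrt{D/(NT)}$. Hence, uniformly on $\M(s,p,D)$,
\begin{equation}\label{al}
|\theta(\widehat\Lambda)-\theta(\Lambda_0)|\le\Ls_1(\widehat\Lambda,\Lambda_0+A^\chi)+\theta(A^\chi)=o_P(T^{-1/2}).
\end{equation}
Apply this to both representations behind (\ref{sep}), conditioning on the respective factor path. The statistic $\theta(\widehat\Lambda)$ is the same in both, so $\sqrt T/N^\gamma\to0$. The transposed construction gives the statement for the factors.

For the corollary, let $e_i=\sqrt T\,\E\|O'\widetilde\lambda_i-\lambda_{0i}-A_i^\circ\|$. By Theorem 2, the average $\bar e$ of the $e_i$ tends to zero. Take $\mathcal I_N=\{i:e_i\le\sqrt{\bar e}\}$, which omits a fraction at most $\sqrt{\bar e}$ of the units. The function $\psi_h-\psi_0$ is bounded and vanishes outside $[-h,h]$. By (\ref{var}), replacing $\xi_{it}$ with $\psi_0(u_{it})$ changes the normalized sum by $O_P(h_*^{1/p})$, which is $o_P(1)$ if $p<\infty$. Slutsky's lemma gives the normal limit. $\blacksquare$

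\subsection{Proof of Theorem 5}

Use Step 5 of the proof of Theorem 1 with exponent $1$, so that $\delta=c_1\sqrt{D/N}$. Take $S$ and $S'$ disjoint and of size $\lfloor N/2\rfloor$. Replace (\ref{even}) by
\[
\Gamma(\cdot-z_\omega)-\I\{i\in S\}\,\omega\,(b_+-b_-),
\]
and draw the periods independently.

The perturbation now cancels on averaging over $\omega$. Every $x_{it}$ has distribution function $\{\Gamma(\cdot-z_+)+\Gamma(\cdot-z_-)\}/2$. With $f_{0t}=1$ and $\lambda_{0i}=z^\circ$, A1 holds, A2 holds for the given $s$, and $\theta(\Lambda_0)=0$. For $p=\infty$,
\[
\mu_i\le Cw+\int|b_+'-b_-'|\le C(w+\delta).
\]
Thus $\sum\mu_i^2\le D/2$ for large $C_1$ and small $c_1$, and Lemma \ref{mix}(ii) gives A3. This is the model of the theorem.

Conditional on the signs $\omega_1,\dots,\omega_T$, the same data follow an exact model with bounded densities, factors $z_{\omega_t}$, and loadings $1+\delta\I\{i\in S\}$. Its normalized loadings satisfy $\theta(\Lambda_0^*)\ge c\sqrt{D/N}$. Apply Lemma \ref{prelim} to this exact model, with dependence constant $1$, smoothness $1$ and $h=0$. Since $T\ge N$, it gives $\Ls_1(\widetilde\Lambda,\Lambda_0^*)\le C/\sqrt N$ with probability at least $1-C/N$. On this event,
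\[
\Ls_1(\widetilde\Lambda,\Lambda_0)\ge\theta(\widetilde\Lambda)\ge c\sqrt{D/N}-C/\sqrt N\ge\tfrac c2\sqrt{D/N}
\]
once $D\ge D_0$. For $T\ge N$ this lower bound on $\theta(\widetilde\Lambda)$ contradicts (\ref{al}), so the estimator is not asymptotically linear. $\blacksquare$

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{4pt}

Arellano, M., A. Higgins and M. Weidner (2026). Quantile methods in large panels with fixed effects. arXiv:2610.38665.

Bai, J. (2003). Inferential theory for factor models of large dimensions. \emph{Econometrica} 71, 135--171.

Cand\`es, E. J. and Y. Plan (2011). Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Transactions on Information Theory} 57, 2342--2359.

Chamberlain, G. and M. Rothschild (1983). Arbitrage, factor structure, and mean-variance analysis on large asset markets. \emph{Econometrica} 51, 1281--1304.

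Chen, L., J. J. Dolado and J. Gonzalo (2021). Quantile factor models. \emph{Econometrica} 89, 875--910.

Chen, W.-K., N. Dafnis and G. Paouris (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Advances in Mathematics} 280, 643--689.

Chiang, H. D. and W. B. Wu (2026). Bias correction and inference for panel quantile regression. arXiv:2610.36443.

Galvao, A. F., J. Gu and S. Volgushev (2020). On the unbiased asymptotic normality of quantile regression with fixed effects. \emph{Journal of Econometrics} 218, 178--215.

Galvao, A. F. and K. Kato (2016). Smoothed quantile regression for panel data. \emph{Journal of Econometrics} 193, 92--112.

Horowitz, J. L. (1998). Bootstrap methods for median regression models. \emph{Econometrica} 66, 1327--1351.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures and Algorithms} 24, 234--248.

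Kato, K., A. F. Galvao and G. V. Montes-Rojas (2012). Asymptotics for panel quantile regression models with individual effects. \emph{Journal of Econometrics} 170, 76--91.

Khan, S. and E. Tamer (2026). Identification in linear quantile panel models. arXiv:2609.10925.

Liu, X. (2026). Approximate quantile factor models. arXiv:2610.33461.

Rosen, A. M. (2012). Set identification via quantile restrictions in short panels. \emph{Journal of Econometrics} 166, 127--137.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

Zhu, Y. (2019). How well can we learn large factor models without assuming strong factors? arXiv:1910.10382.
\par}

\end{document}
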